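# The Worst Case Simplex Volume in Hyperspectral Endmember Extraction: A Sharp Back-Off Threshold and the Complexity Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract**—To protect Winter's maximum-volume criterion against noise, Chan, Ma, Ambikapathi, and Chi score a simplex by the smallest volume it can have after each of its $N$ vertices moves by at most $r$. This inner problem is nonconvex, and their WAVMAX algorithm approximates it by alternating minimization. We ask for which radii this is exact, and how hard the problem is for the other radii. The answer depends on the width $w>0$ of the simplex. If $r\le w/(2\sqrt2)$, there is exactly one stationary point, and alternating minimization converges to it from every start, linearly when the inequality is strict. The constant is sharp for every $N\ge4$: any larger one admits spurious local minima and failure of the published iteration. The worst case volume vanishes at $r=w/2$. Given a margin $0<\gamma\le1-2r/w$, we approximate it within a factor $1+\varepsilon$ by solving $(2/\varepsilon)^{\tilde O(1/\gamma)}$ semidefinite programs, a number independent of $N$. Under the exponential time hypothesis, no constant-factor approximation runs in time $\exp(O(\gamma^{-1+\delta}))$ times a polynomial, for any $\delta>0$.

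**Index Terms**—Alternating optimization, computational complexity, endmember extraction, robust optimization, semidefinite programming, simplex width.

## I. INTRODUCTION

Under the linear mixing model, noise-free hyperspectral pixels lie in a simplex whose vertices are the endmembers. Winter [2] estimated these vertices by the largest simplex spanned by pixels. Because noise tends to inflate that simplex, Chan *et al.* [1] proposed a max–min criterion: an adversary moves each vertex within a ball of radius $r$, and one maximizes the volume that survives. The moved vertices are the endmember estimates.

Their algorithm, WAVMAX, depends on the adversary's problem throughout. Its objective values, its subgradients, and its output are all defined through a global solution of that problem [1, (36), (40), (41)]. The solution is approximated by updating one vertex at a time [1, Table III], without a guarantee. Since $r$ is meant to grow with the noise, it is natural to ask *how far the vertices can be backed off before this iteration can go wrong, and whether the worst case volume can still be computed after that*. This paper answers both questions.

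### A. Contributions and Related Works

For a simplex of width $w>0$, we prove the following.

1) For $r\le w/(2\sqrt2)$, the inner problem has a single stationary point, and the iteration of [1] converges to it. Strictly below this radius, the rate is linear and depends only on $N$ and $r/w$.
2) For each $N\ge4$, neither uniqueness nor convergence to the optimum holds with a larger constant.
3) For $r\le(1-\gamma)w/2$ with $\gamma>0$ given, there is an approximation scheme that solves a number of semidefinite programs (SDPs) exponential in $1/\gamma$, up to logarithmic factors in the exponent.
4) Constant-factor approximation is NP-hard already for $\gamma$ of order $1/N$. Under the exponential time hypothesis (ETH), no running time can have a smaller power of $1/\gamma$ in the exponent.

The closest earlier work is [1] and its sequel [3], which obtains faster methods by decoupling the max–min problem vertex by vertex. We know of no published global guarantee for the joint inner problem. Computing the width of a simplex is NP-hard [4], so it is hard to decide whether the worst case volume is zero. For entrywise uncertainty, robust nonsingularity is NP-hard [5], and so is approximating the range of the determinant [6]. These arguments detect exact degeneracy, and they do not determine the cost at a given distance from it. Extremal triangles on imprecise planar points are studied in [7].

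Several of our tools are borrowed. Deriving a linear rate from an error bound follows Luo and Tseng [8]. Our SDP is a step of the concave–convex procedure [9], and enumerating a few nonconvex directions goes back at least to Vavasis [10]. The hardness proof uses maximum cuts, as [5] does, and Fiedler's correspondence between graphs and simplices [11]. The main new ingredients are Lemmas 3 and 5.

### B. Organization of This Paper and Notations

Section II states the problem. Section III analyzes alternating minimization, Section IV develops the global method, and Section V gives the complexity bounds. Section VI concludes, and the longer proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $e_i$ for the $i$th unit vector. For an orthogonal projector $\Pi$, we set $\Pi^\perp=I-\Pi$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\tilde O$ hides powers of $\log(e/\gamma)$.

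## II. PROBLEM STATEMENT AND CONVEX GEOMETRY

### A. Problem Statement and Assumptions

Let $d=N-1\ge1$ and $r>0$. Throughout, $v_1,\dots,v_N\in\mathbb R^d$ are affinely independent and, as in [1], positively oriented. After scaling the error vectors by $r$, the inner problem of [1] is

$$\varphi=\min_{u\in\mathcal U}\ \mathrm{vol}(v_1-ru_1,\dots,v_N-ru_N),\tag{1}$$

where $\mathcal U=\{(u_1,\dots,u_N):\|u_i\|\le1\text{ for all }i\}$. The width and the normalized radius are

$$w=\min_{\|z\|=1}\max_{i,j}z^T(v_i-v_j),\qquad \tau=2r/w.\tag{2}$$

### B. Convex Geometry Representation

Let $\lambda_i$ be the barycentric coordinate functions of the simplex, and put $b_i=r\nabla\lambda_i\neq0$. The $b_i$ span $\mathbb R^d$ and sum to zero. Conversely, any $N$ spanning vectors with zero sum come from a simplex: take $v_N=0$ and solve $b_i^Tv_j=r\delta_{ij}$ for $i,j\le d$. Define

$$T(u)=\sum_iu_ib_i^T,\qquad A(u)=I-T(u),\qquad f(u)=\det A(u).\tag{3}$$

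The affine map $x\mapsto x-r\sum_i\lambda_i(x)u_i$ sends $v_i$ to $v_i-ru_i$ and has linear part $A(u)$. Thus, the objective of (1) equals $|f(u)|\,\mathrm{vol}(v_1,\dots,v_N)$. Let $f^\star=\min_{\mathcal U}f$.

We use the $\pi/2$ theorem [12]: for any vectors $x_i$ with $\|x_i\|\le1$ and any vectors $y_i$,

$$\Big\|\sum_ix_iy_i^T\Big\|_F^2\le\frac\pi2\max_{s_i=\pm1}\Big\|\sum_is_iy_i\Big\|^2.\tag{4}$$

***Lemma 1:*** We have

$$\tau=\max_{s\in[-1,1]^N}\Big\|\sum_is_ib_i\Big\|=\max_{\|z\|=1}\sum_i|b_i^Tz|.\tag{5}$$

Every $u\in\mathcal U$ satisfies $\|T(u)\|\le\tau$ and $\|T(u)\|_F^2\le\pi\tau^2/2$. If $\tau\ge1$, then $\varphi=0$. If $\tau<1$, then $0<f^\star\le1-\tau$.

*Proof:* See Appendix A. ∎

From now on, we assume $\tau<1$, so that (1) amounts to minimizing $f$.

## III. ALTERNATING VOLUME MINIMIZATION

### A. Alternating Optimization for the Inner Problem

Set

$$a_i(u)=A(u)^{-T}b_i,\qquad n_i(u)=a_i(u)/\|a_i(u)\|.$$

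The vector $n_i(u)$ is a unit normal of the facet opposite vertex $i$ in the perturbed simplex. If $u'$ differs from $u$ only in block $j$, the matrix determinant lemma gives

$$f(u')=f(u)\big(1-a_j(u)^T(u_j'-u_j)\big).\tag{6}$$

The unique best choice of that block is therefore $n_j(u)$. An *alternating cycle* performs $u_j:=n_j(u)$ for $j=1,\dots,N$. This is the iteration of [1, Table III], which starts from $u=0$. We study it without a stopping rule.

By (6), the first-order optimality condition is $u_i=n_i(u)$ for all $i$, and we call such a point *stationary*. Geometrically, extending each altitude of the perturbed simplex by $r$ beyond its vertex then recovers the original vertices.

***Lemma 2:*** At a stationary point, $T$ is symmetric and positive definite.

*Proof:* Since $A^Tu_i=b_i/\|a_i\|$, we have $T-T^TT=A^TT=\sum_ib_ib_i^T/\|a_i\|\succ0$. ∎

### B. Analysis

We compare two perturbed simplices through the affine map that carries one to the other. For $u,u'\in\mathcal U$, its linear part and its distortion are

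$$L=A(u)A(u')^{-1},\qquad\kappa=\max\{\|L\|,\|L^{-1}\|\}\ge1.$$

Let $\xi(u)=\max_i\|u_i-n_i(u)\|$ measure the failure of stationarity.

***Lemma 3 (Comparison):*** With $\xi=\xi(u)+\xi(u')$,

$$\kappa-1\le\tau\left(\frac{\kappa^2-1}{\sqrt{\kappa^2+1}}+\kappa\xi\right),\tag{7}$$

$$\|L-I\|\le\tau(\kappa^3-1+\kappa\xi).\tag{8}$$

*Proof:* See Appendix B. ∎

The proof turns the direction of greatest distortion into a direction in which the original simplex is thin.

***Theorem 1 (Uniqueness):*** If $u\ne u'$ are stationary, then $\kappa>1$ and

$$\tau\ge\frac{\sqrt{1+\kappa^2}}{1+\kappa}>\frac1{\sqrt2}.$$

Consequently, if $r\le w/(2\sqrt2)$, the global minimizer of (1) is unique and is the only stationary point.

*Proof:* Here $\xi=0$. If $\kappa=1$, then (8) gives $A(u)=A(u')$, so $u_i=n_i(u)=n_i(u')=u_i'$ for all $i$. Hence $\kappa>1$, and we may divide (7) by $\kappa-1$. ∎

***Theorem 2 (Global Convergence):*** If $r\le w/(2\sqrt2)$, the iterate $u^{(k)}$ after $k$ alternating cycles converges to the global minimizer, from every $u^{(0)}\in\mathcal U$. If, moreover, $\mu=1-2\sqrt2\,r/w>0$, then

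$$\log\frac{f(u^{(k)})}{f^\star}\le\Big(1-\frac{c\mu^2}{\sqrt N}\Big)^k\log\frac{f(u^{(0)})}{f^\star},$$

and $O(\sqrt N\mu^{-2}\log(N/\varepsilon))$ cycles give relative error $\varepsilon\in(0,1]$.

*Proof:* See Appendix C. ∎

*Remark 1:* At each simplex with $w\ge2\sqrt2\,r$, the vector [1, (40)], evaluated at the limit of the inner iteration, is thus a true subgradient. The robust endmember estimates attached to that simplex are also unambiguous. These statements do not imply that WAVMAX solves the outer maximization globally.

*Remark 2:* By (5), the hypothesis can be checked exactly with $2^{N-1}$ sign vectors, which is easy for the values $N\le18$ used in [1]. For large $N$, the SDP $\max_{P\in\mathcal P}\operatorname{tr}P$, with $\mathcal P$ as in (9) below, has its value in $[\tau^2,\pi\tau^2/2]$.

### C. Sharpness

***Theorem 3:*** Let $N\ge4$ and $1/\sqrt2<\tau_0<1$. There is an instance with $\tau\le\tau_0$ that has a local minimizer which is not global. There is also an instance with $\tau\le\tau_0$ on which the iteration started from $u=0$ has $\lim_kf(u^{(k)})>f^\star$.

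*Proof:* See Appendix D. ∎

For $N=4$, the examples are long tetrahedra with two short, nearly perpendicular opposite edges. Above the threshold, such a tetrahedron can be flattened toward either diagonal of its middle cross section.

## IV. GLOBAL MINIMIZATION BEYOND THE THRESHOLD

Suppose that we are given $\gamma$ with $0<\gamma\le1-\tau$. Fix a global minimizer $u^\star$, and write $T^\star=T(u^\star)$ and $A^\star=I-T^\star$. Our method alternates between solving an SDP and refining a guess of $A^\star$.

### A. A Semidefinite Step

With $B=[b_1,\dots,b_N]$, define the compact convex set

$$\mathcal P=\{BGB^T: G\succeq0,\ G_{ii}\le1\text{ for all }i\}.\tag{9}$$

By Lemma 2, $T^\star=P^{1/2}$ for some $P\in\mathcal P$. Conversely, every such square root is feasible. Indeed, write $G=W^TW$ with $W\in\mathbb R^{N\times N}$, and take a polar decomposition $WB^T=OP^{1/2}$ with $O^TO=I$. The columns of $O^TW$ form a point $u\in\mathcal U$ with $T(u)=P^{1/2}$.

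Given a guess $0\prec\hat A\preceq I$, we compute

$$T_0=P_0^{1/2},\qquad P_0\in\arg\max_{P\in\mathcal P}\ \operatorname{tr}P^{1/2}+\tfrac12\operatorname{tr}(\hat A^{-1}P).\tag{10}$$

This is an SDP, because $\operatorname{tr}P^{1/2}=\max\{\operatorname{tr}S:S=S^T,\ S^2\preceq P\}$. We measure the quality of a guess by

$$D(A,\hat A)=\operatorname{tr}(\hat A^{-1}A)-\log\det(\hat A^{-1}A)-d.$$

***Lemma 4:*** If $D(A^\star,\hat A)\le g$, then $T_0\succ0$, $\det(I-T_0)\le e^gf^\star$, and $H=T^\star-T_0$ satisfies

$$\operatorname{tr}(HT_0^{-1}H)\le2g.\tag{11}$$

*Proof:* See Appendix E. ∎

### B. Refining the Guess

By (11), the error is small outside the leading eigenspaces of $T_0$. The next lemma lets us bound how many of them matter.

***Lemma 5 (Spectral Decay):*** Let $t_1\ge\dots\ge t_d$ be the eigenvalues of $T^\star$, with $t_a=0$ for $a>d$, and let $\beta=1-t_1\ge\gamma$. Then $t_2<8/9$ and

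$$t_{2j}\le\sqrt{2\pi\beta/j}+4/j,\qquad j\ge1.$$

*Proof:* See Appendix F. ∎

***Lemma 6:*** Let $0<g'\le\min\{g/2,1/2\}$ and $\rho=g/g'$. From $T_0,\gamma,g,g'$, one can enumerate a list of at most

$$\exp\big(C\rho^4\gamma^{-1}\log(\rho/\gamma)\big)$$

matrices $0\prec\hat A\preceq I$ such that, if (11) holds, one of them satisfies $D(A^\star,\hat A)\le g'$.

*Proof:* See Appendix G. ∎

Table I gives the resulting method.

**TABLE I. Global method for problem (1)**

| Step | Operation |
|---|---|
| Given | The vectors $b_i$, a margin $\gamma$, and a tolerance $\varepsilon\in(0,1]$. |
| 1 | Set $\mathcal L=\{I\}$ and $g=\log(1/\gamma)+8$. |
| 2 | Solve (10) for every $\hat A\in\mathcal L$. |
| 3 | If $e^g\le1+\varepsilon$, output the point $u$ belonging to the smallest $\det(I-T_0)$, and stop. |
| 4 | Set $g'=\min\{g/2,1/2\}$. Replace $\mathcal L$ by the union of the lists of Lemma 6 for the matrices $T_0$ of Step 2. Set $g:=g'$ and go to Step 2. |

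## V. COMPUTATIONAL COMPLEXITY

***Theorem 4 (Approximation Scheme):*** Suppose that $r\le(1-\gamma)w/2$ with $\gamma>0$ given, and let $\ell=\log(e/\gamma)$. Table I returns $u\in\mathcal U$ with $f(u)\le(1+\varepsilon)f^\star$. It solves at most

$$\exp\big\{C\gamma^{-1}\ell\,(\ell^4+\log(1/\varepsilon))\big\}$$

SDPs, each with matrices of order $O(N)$.

*Proof:* We have $D(A^\star,I)=\sum_a(-t_a-\log(1-t_a))$. The first term is at most $\log(1/\gamma)$. Each other term is at most $t_a^2/(2(1-t_a))\le9t_a^2/2$, so these sum to less than $8$ by Lemma 1.

Thus, the initial list contains a guess with $D(A^\star,\hat A)\le g$. Lemmas 4 and 6 preserve this property, and Lemma 4 gives the final accuracy. The first refinement has $\rho\le16\ell$, and the remaining $O(1+\log(1/\varepsilon))$ refinements have $\rho=2$. Multiplying the list sizes gives the bound. ∎

*Remark 3:* Theorem 4 counts SDPs and treats their solutions and eigendecompositions as exact. We do not give a bit-level analysis. The constants are large, so the theorem is a complexity statement and not a practical replacement for the alternating iteration.

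***Theorem 5 (Hardness):*** Fix $K\ge1$. There is $c_K>0$ such that approximating $\varphi$ within a factor $K$ is NP-hard on rational instances with $\tau\le1-c_K/N$. Under ETH, for no $\delta\in(0,1)$ can this approximation be computed, given $\gamma\le1-\tau$, in time $\exp(O(\gamma^{-1+\delta}))$ times a polynomial in the input length.

*Proof:* See Appendix H. ∎

## VI. CONCLUSION

The inner problem of the worst case Winter criterion changes character at two radii. Up to $w/(2\sqrt2)$, it has one stationary point and the iteration of [1] converges to the optimum. This constant is sharp for every $N\ge4$; we have not determined the best constant for triangles. Between $w/(2\sqrt2)$ and $w/2$, spurious minima can occur, but a number of SDPs independent of $N$ suffices for any fixed margin and accuracy. Approximation is NP-hard when the margin is of order $1/N$, and at $w/2$ the worst case volume vanishes.

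## APPENDIX

### A) Proof of Lemma 1

The vectors $r^{-1}\sum_is_ib_i$, with $s\in[-1,1]^N$, are the gradients of the affine functions whose values at the vertices lie in $[-1,1]$. A vector $y$ is such a gradient exactly when $\max_{i,j}y^T(v_i-v_j)\le2$. The largest norm of such a $y$ is $2/w$, which gives the first equality in (5). The second follows by exchanging the maxima over $s$ and $z$ in $z^T\sum_is_ib_i$.

Since $T(u)^Tz=\sum_i(u_i^Tz)b_i$, we have $\|T(u)\|\le\tau$. The Frobenius bound follows from (4). For $\tau<1$, the norm bound shows that $f>0$ on $\mathcal U$.

Finally, choose $s$ and a unit vector $z$ with $\sum_is_ib_i=\tau z$. The point $u_i=\min\{1,1/\tau\}s_iz$ has $f(u)=\max\{1-\tau,0\}$. ∎

### B) Proof of Lemma 3

Primes denote quantities evaluated at $u'$. From $LA'=A$, we obtain

$$L-I=\sum_i(Lu_i'-u_i)b_i^T,\qquad n_i'=\frac{L^Tn_i}{h_i},\tag{12}$$

where $h_i=\|L^Tn_i\|\in[1/\kappa,\kappa]$.

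The symmetric matrix $LL^T/h_i$ has its eigenvalues in $[\kappa^{-3},\kappa^3]$, so $\|Ln_i'-n_i\|\le\kappa^3-1$. Hence $\|Lu_i'-u_i\|\le\kappa^3-1+\kappa\xi$, and (8) follows from (12) and Lemma 1.

For (7), we may assume $\kappa>1$. After exchanging $u$ and $u'$ if necessary, we also have $\|L\|=\kappa$. Choose unit vectors $z,z'$ with $L^Tz=\kappa z'$ and $Lz'=\kappa z$. Then (12) yields

$$\kappa z'-z=\sum_is_ib_i,\qquad s_i=\kappa z'^Tu_i'-z^Tu_i.$$

By (5),

$$\kappa-1\le\|\kappa z'-z\|\le\tau\max_i|s_i|.\tag{13}$$

Fix $i$, and write $n_i=pz+y$ with $y\perp z$. Then $L^Tn_i=\kappa pz'+L^Ty$, where $L^Ty\perp z'$ and $\|L^Ty\|\ge\|y\|/\kappa$. Therefore

$$h_i^2\ge\kappa^2p^2+\frac{1-p^2}{\kappa^2},\qquad \bar s_i:=\kappa z'^Tn_i'-z^Tn_i=p\Big(\frac{\kappa^2}{h_i}-1\Big).$$

The last parenthesis is positive because $h_i\le\kappa$. If $p=0$, then $\bar s_i=0$. Otherwise, write $|p|=(1+\kappa^2x)^{-1/2}$ with $x\ge0$. The bound on $h_i$ becomes $h_i^2\ge(\kappa^2+x)/(1+\kappa^2x)$, so

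$$|\bar s_i|\le\frac{\kappa^2}{\sqrt{\kappa^2+x}}-\frac1{\sqrt{1+\kappa^2x}}.$$

The derivative of the right side is

$$\frac{\kappa^2}{2}\Big[(1+\kappa^2x)^{-3/2}-(\kappa^2+x)^{-3/2}\Big],$$

which is positive for $x<1$ and negative for $x>1$. Taking $x=1$ gives $|\bar s_i|\le(\kappa^2-1)/\sqrt{\kappa^2+1}$. Since $|s_i-\bar s_i|\le\kappa\xi$, inequality (13) proves (7). ∎

### C) Proof of Theorem 2

As $\tau\le1/\sqrt2$, the singular values of every $A(u)$ lie in $[1-\tau,1+\tau]\subset[1/4,2]$. Consequently, $\kappa<6$ for every pair of points, and

$$\|n_i(u)-n_i(u')\|\le C\|A(u)-A(u')\|.\tag{14}$$

We also have, for arbitrary vectors $x_i$,

$$\Big\|\sum_ix_ib_i^T\Big\|_F^2\le\sum_i\|b_i\|\,\|x_i\|^2.\tag{15}$$

Indeed, for scalars $y_i$ and a unit vector $z$, the Cauchy–Schwarz inequality and (5) give $(\sum_iy_ib_i^Tz)^2\le\tau\sum_i\|b_i\|y_i^2$. Applying this to each row proves (15).

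*Convergence.* Consider one cycle from $u^-$ to $u$, and let $\Gamma=\log f(u^-)-\log f(u)$. By (6), with $a_j$ evaluated just before update $j$, that update decreases $\log f$ by at least

$$\|a_j\|(1-u_j^Tu_j^-)\ge\tfrac14\|b_j\|\,\|u_j-u_j^-\|^2.$$

By (15), every intermediate point $\tilde u$ of the cycle satisfies $\|A(\tilde u)-A(u)\|^2\le4\Gamma$. Each $u_j$ equals $n_j(\tilde u)$ for one such point, so (14) gives

$$\xi(u)^2\le C\Gamma.\tag{16}$$

The decreases $\Gamma$ are summable because $f^\star>0$. Thus, every limit point is stationary, and Theorem 1 gives convergence to $u^\star$.

*Rate.* Let $\mu>0$, and apply Lemma 3 with $u'=u^\star$. Since $(\kappa+1)/\sqrt{\kappa^2+1}\le\sqrt2$, inequality (7) gives $\kappa-1\le6\xi(u)/\mu$. Then (8) and (14) give

$$\max_i\|u_i-u_i^\star\|\le C\xi(u)/\mu.\tag{17}$$

Put $X=L-I=\sum_i(u_i^\star-u_i)b_i^T(A^\star)^{-1}$. After a cycle, all $u_i$ are unit vectors, so

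$$\operatorname{tr}X=\tfrac12\sum_i\|a_i(u^\star)\|\,\|u_i-u_i^\star\|^2.$$

Using $\log\det(L^TL)\le\operatorname{tr}(L^TL-I)$ and (15), we obtain

$$\log\frac{f(u)}{f^\star}\le\operatorname{tr}X+\tfrac12\|X\|_F^2\le C\sum_i\|b_i\|\,\|u_i-u_i^\star\|^2.$$

Averaging over signs in (5) gives $\sum_i\|b_i\|^2\le1$, so $\sum_i\|b_i\|\le\sqrt N$. With (16) and (17), this yields

$$\log\frac{f(u)}{f^\star}\le\frac{C\sqrt N}{\mu^2}\Big(\log\frac{f(u^-)}{f^\star}-\log\frac{f(u)}{f^\star}\Big).$$

Rearranging gives the rate. The cycle count follows from $\log(f(u^{(0)})/f^\star)\le d\log6$. ∎

### D) Proof of Theorem 3

Choose $1/2<t<\tau_0/\sqrt2$. For parameters $\alpha,\eta$, define

$$b_{1,2}=\pm\tfrac t2e_1-\eta\Big(e_3+\tfrac12\sum_{j=4}^de_j\Big),\qquad b_{3,4}=\pm\tfrac t2(e_2+\alpha e_1)+\eta e_3,$$

and $b_i=\eta e_{i-1}$ for $5\le i\le N$. These vectors sum to zero. For $\eta\neq0$, they span $\mathbb R^d$ and so define a simplex. Formulas (3) and (5) define $f_{\alpha,\eta}$ and $\tau$ continuously for all parameters, and $\tau=\sqrt2\,t$ at $\alpha=\eta=0$.

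*The limiting problem.* Put $x=t(u_1-u_2)/2$ and $y=t(u_3-u_4)/2$, which range over the ball of radius $t$. Then

$$f_{\alpha,0}=(1-x_1)(1-y_2)-x_2y_1-\alpha y_1.$$

With $m=1/2-t^2$, we have the identity

$$2(f_{0,0}-m)=(1-x_1-y_2)^2+(x_2-y_1)^2+(t^2-x_1^2-x_2^2)+(t^2-y_1^2-y_2^2).$$

Thus, the minimum of $f_{0,0}$ is $m$. It is attained exactly when $x_1=y_2=1/2$ and $x_2=y_1=\pm\sigma$, where $\sigma=\sqrt{t^2-1/4}>0$.

*Two separated sublevel sets.* By compactness, there is $\delta>0$ such that $f_{0,0}\le m+3\delta$ implies $|y_1|\ge\sigma/2$. For all sufficiently small $|\alpha|$ and $|\eta|$, we have $\tau\le\tau_0$ and, uniformly on $\mathcal U$,

$$|f_{\alpha,\eta}-f_{0,0}|\le\delta,\qquad|\partial_\alpha f_{\alpha,\eta}+y_1|\le\sigma/4.\tag{18}$$

Fix such an $\eta>0$ and drop it from the notation. The set $\{f_\alpha<m+2\delta\}$ splits into two relatively open sets $S_\alpha^\pm$, on which $\pm y_1\ge\sigma/2$. Each contains a point with $f_\alpha\le m+\delta$. Hence $f_\alpha$ attains a minimum on each, and these are local minima on $\mathcal U$.

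Let $\bar u$ be obtained from $u$ by negating the second coordinate of every block and exchanging blocks 3 and 4. At $\alpha=0$, this conjugates $T$ by a reflection, so $f_0(\bar u)=f_0(u)$. It also reverses the sign of $y_1$. For $\alpha>0$ and $u\in S_\alpha^-$, (18) gives

$$f_\alpha(u)\ge f_0(u)+\frac{\alpha\sigma}4=f_0(\bar u)+\frac{\alpha\sigma}4\ge f_\alpha(\bar u)+\frac{\alpha\sigma}2.\tag{19}$$

The local minimum in $S_\alpha^-$ is therefore not global. The same holds for $S_\alpha^+$ when $\alpha<0$.

*The iteration from zero.* Run it with $\alpha=0$. If its values do not converge to the minimum, we are done. Otherwise, some iterate lies in $S_0^-$ or $S_0^+$. Suppose it lies in $S_0^-$; the other case uses $\alpha<0$.

This iterate depends continuously on $\alpha$, so it lies in $S_\alpha^-$ for small $\alpha>0$. By (6), $f_\alpha$ is nonincreasing along the segment traced by each block update. The later iterates thus stay in $S_\alpha^-$, where (19) keeps their values at least $\alpha\sigma/2$ above the minimum. ∎

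### E) Proof of Lemma 4

For $T=P^{1/2}$ with $P\in\mathcal P$, and $A=I-T$, define

$$J(T)=\operatorname{tr}T+\tfrac12\operatorname{tr}(\hat A^{-1}T^2),\qquad Z(T)=D(A,\hat A)-\tfrac12\operatorname{tr}\big(\hat A^{-1}(A-\hat A)^2\big).$$

Expanding shows that

$$-\log\det A=J(T)+Z(T)+\text{a constant depending only on }\hat A.\tag{20}$$

Let $x_a,y_b\in(0,1]$ be the eigenvalues of $A$ and $\hat A$, and let $q_{ab}$ be the squared inner products of their orthonormal eigenvectors. Then

$$D(A,\hat A)=\sum_{a,b}q_{ab}\Big(\frac{x_a}{y_b}-1-\log\frac{x_a}{y_b}\Big),\tag{21}$$

while the trace in $Z$ equals $\sum_{a,b}q_{ab}(x_a-y_b)^2/y_b$. For $x,y\in(0,1]$,

$$\frac xy-1-\log\frac xy=\int_y^x\frac{s-y}{ys}\,ds\ge\frac{(x-y)^2}{2y}.$$

Hence $Z\ge0$, and $Z(T^\star)\le g$. Since $T_0$ maximizes $J$ and $T^\star$ maximizes the left side of (20), we conclude that

$$\det(I-T_0)\le e^gf^\star,\qquad J(T_0)-J(T^\star)\le g.\tag{22}$$

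Consider $P_s=(1-s)P_0+s(T^\star)^2\in\mathcal P$, and recall that $T^\star\succ0$. If $P_0$ were singular, the objective in (10) would gain a term of order $\sqrt s$ and lose at most $O(s)$. Thus $P_0\succ0$. Differentiating at $s=0$ gives

$$\operatorname{tr}\big[(T_0^{-1}+\hat A^{-1})((T^\star)^2-T_0^2)\big]\le0.$$

It follows that

$$J(T_0)-J(T^\star)\ge\operatorname{tr}(T_0-T^\star)+\tfrac12\operatorname{tr}\big[T_0^{-1}((T^\star)^2-T_0^2)\big]=\tfrac12\operatorname{tr}(HT_0^{-1}H).$$

Together with (22), this proves (11). ∎

### F) Proof of Lemma 5

Lemma 1 gives $2t_2^2\le\pi/2$, so $t_2<8/9$.

Let $z$ be a unit eigenvector for $t_1$, and put $\omega_i=\|a_i(u^\star)\|$ and $p_i=z^Tu_i^\star$. Stationarity gives $b_i=\omega_iA^\star u_i^\star$, so $b_i^Tz=\beta\omega_ip_i$. By (5) and $z^TT^\star z=1-\beta$,

$$\beta\sum_i\omega_i|p_i|\le1,\qquad\beta\sum_i\omega_ip_i^2=1-\beta.$$

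Subtracting yields $\sum_i\omega_i|p_i|(1-|p_i|)\le1$. With $\mathcal I=\{i:|p_i|<1/2\}$, this implies

$$\sum_{i\in\mathcal I}\omega_ip_i^2\le1,\qquad\sum_{i\notin\mathcal I}\omega_i(1-p_i^2)\le4.\tag{23}$$

The vector $x=\sum_{i\notin\mathcal I}p_ib_i$ therefore satisfies $z^Tx\ge1-2\beta$, so $\|x\|^2\ge1-4\beta$. For any signed sum $y=\sum_{i\in\mathcal I}s_ib_i$, (5) gives $\|x\pm y\|\le1$, and hence $\|y\|^2\le1-\|x\|^2\le4\beta$. By (4), the matrix $T_{\mathcal I}=\sum_{i\in\mathcal I}u_i^\star b_i^T$ has $\|T_{\mathcal I}\|_F^2\le2\pi\beta$.

The projector $Q=I-zz^T$ commutes with $A^\star$, so

$$QT^\star Q=QT_{\mathcal I}Q+\sum_{i\notin\mathcal I}\omega_i(Qu_i^\star)(A^\star Qu_i^\star)^T.$$

By (23) and $\|A^\star\|\le1$, the last sum has nuclear norm at most $4$. The $j$th singular values of the two terms are thus at most $\sqrt{2\pi\beta/j}$ and $4/j$. By Weyl's inequality, their sum bounds the $(2j-1)$th singular value of $QT^\star Q$, which is $t_{2j}$. ∎

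### G) Proof of Lemma 6

Set

$$c_0=10^{-3},\qquad m=\lceil2\rho^2/c_0^2\rceil,\qquad j=\lceil200\rho^2/(c_0^2\gamma)\rceil,\qquad k=4j.$$

Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $T_0$, padded with zeros. Let $\Pi_0$ and $\Pi$ project onto its first $\min\{m,d\}$ and $\min\{k,d\}$ eigenvectors, respectively.

*Step 1: The list.* Put $q=2m+2$. Consider the symmetric matrices supported on the range of $\Pi$ that have rank at most $q$ and Frobenius norm at most $\sqrt{2g}$. Each has the form $\sum_{l\le q}\pm x_lx_l^T$ with $\|x_l\|^2\le\sqrt{2g}$. Rounding the at most $kq$ coordinates to a grid gives a net of Frobenius accuracy $\gamma\sqrt{c_0g'}$ and size at most

$$2^q\big(Cq\sqrt{k\rho}/\gamma\big)^{kq},$$

which is within the stated bound. For each $\hat H$ in the net, form $I-T_0-\hat H$. Discard it unless it is positive definite, and lower any eigenvalues above $1$ to $1$. These matrices form the list. We now assume (11) and show that one of them works.

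*Step 2: Eigenvalues of $T_0$.* Since $\|T_0\|_F^2\le\pi/2$, we have $\theta_m\le c_0/\rho$. We claim that

$$\theta_k\le\max\{2t_{2j},\,4g/j\}\le c_0\beta/\rho.\tag{24}$$

Suppose that $\theta_k>2t_{2j}$, so that $k\le d$. The range of $\Pi$ contains $2j$ orthonormal vectors orthogonal to the first $2j$ eigenvectors of $T^\star$. Each such vector $x$ has $x^TT_0x\ge\theta_k>2x^TT^\star x$. By the Cauchy–Schwarz inequality,

$$x^THT_0^{-1}Hx\ge\frac{(x^THx)^2}{x^TT_0x}\ge\frac{\theta_k}4.$$

Summing over these vectors and using (11) gives $\theta_k\le4g/j$. The second inequality in (24) follows from Lemma 5, $\gamma\le\beta$, and $g\le\rho/2$.

These eigenvalue bounds and (11) yield

$$\|H\|_F^2\le2g,\qquad\|\Pi_0^\perp H\|_F^2\le2c_0g',\qquad\|\Pi^\perp H\|_F^2\le2c_0\beta g'.\tag{25}$$

*Step 3: Approximating $H$.* Let $Y=(A^\star)^{-1}$, so that $\|Y\|=1/\beta$, and write $\|E\|_Y=\|Y^{1/2}EY^{1/2}\|_F$. By (24) and (25),

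$$\|T^\star\Pi^\perp\|\le c_0\beta+\sqrt{c_0\beta}\le\sqrt\beta.$$

The identity $Y=I+T^\star+T^\star YT^\star$ then gives $\|Y^{1/2}\Pi^\perp\|^2\le3$. Since $H-\Pi H\Pi=\Pi^\perp H+\Pi H\Pi^\perp$, we obtain

$$\|H-\Pi H\Pi\|_Y\le2\sqrt{6c_0g'}.\tag{26}$$

Let $z$ be as in Appendix F. Let $R$ project onto the subspace of the range of $\Pi$ that is orthogonal to both $\Pi z$ and the range of $\Pi_0$. Then $Rz=0$, so $t_2<8/9$ gives $\|Y^{1/2}R\|^2\le9$. By (25),

$$\|RHR\|_Y\le9\sqrt{2c_0g'}.\tag{27}$$

The matrix $H_1=\Pi H\Pi-RHR$ has rank at most $q$, because $\Pi-R$ has rank at most $m+1$. It arises from $H$ by deleting blocks, so $\|H_1\|_F\le\sqrt{2g}$. Some $\hat H$ in the net therefore satisfies $\|H_1-\hat H\|_Y\le\sqrt{c_0g'}$. Adding (26) and (27), we obtain

$$\|H-\hat H\|_Y^2\le19^2c_0g'\le g'/2\le1/4.$$

*Step 4: The new guess.* The matrix $\hat A=I-T_0-\hat H$ equals $A^\star+H-\hat H$. The eigenvalues $x_a$ of $Y^{1/2}(H-\hat H)Y^{1/2}$ lie in $[-1/2,1/2]$. Hence $\hat A\succ0$, and

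$$D(A^\star,\hat A)=\sum_a\Big(\log(1+x_a)-\frac{x_a}{1+x_a}\Big)\le2\sum_ax_a^2\le g'.$$

Since $A^\star\preceq I$, lowering the eigenvalues of $\hat A$ that exceed $1$ increases no term of (21). ∎

### H) Proof of Theorem 5

We use Dinur's nearly linear PCP theorem [13] in the following form. There is a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $m=n(\log n)^{O(1)}$ clauses. It preserves satisfiability, and if the input is unsatisfiable, every assignment violates at least a fixed positive fraction of the output clauses.

*Step 1: A cut problem.* We apply the standard not-all-equal (NAE) gadgets. Replace each clause $(l_1,l_2,l_3)$ by $\mathrm{NAE}(l_1,l_2,y)$ and $\mathrm{NAE}(\neg y,l_3,z)$, where $y$ is new and $z$ is shared by all clauses. Negating all variables if necessary, we may take $z$ to be false. Some value of $y$ then satisfies both constraints exactly when the clause holds.

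Form a multigraph on the literals, with a triangle for each constraint and with loops omitted. Join each variable to its negation by twice as many parallel edges as the variable has occurrences. Moving a literal to separate it from its negation never decreases a cut. A triangle contributes $2$ if its constraint holds and $0$ otherwise.

The graph is connected, with $\Theta(m)$ vertices and $M=\Theta(m)$ edges. Its maximum cut $\mathrm{mc}$ equals a known number $M_0\le M$ in the satisfiable case. Otherwise, $\mathrm{mc}\le M_0-c_1M$, where $c_1\in(0,1)$ is absolute.

*Step 2: The simplex.* Attach one new vertex by a pendant edge, and let $N$ be the total number of vertices. Fix $0<\zeta<c_1/(128K^2)$, put $\eta=1/(8M)$, and define $\alpha>0$ by

$$4\alpha^2+4\eta^2M_0=1-\zeta/M.$$

Take an oriented vertex–edge incidence matrix, scale the pendant column by $\alpha$ and the other columns by $\eta$, and let $b_i$ be its rows. They sum to zero and span a space of dimension $N-1$, which we identify with $\mathbb R^d$. They therefore define an instance with $r=1$. The pendant edge can always be cut, so (5) gives

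$$\tau^2=4\alpha^2+4\eta^2\,\mathrm{mc},\qquad 1-\tau^2=\frac\zeta M+\frac{M_0-\mathrm{mc}}{16M^2}.\tag{28}$$

Every $T(u)$ is a matrix of rank at most one, from the pendant edge, plus a remainder of nuclear norm at most $2\eta M=1/4$.

Round the $b_i$ to rational vectors with zero sum, with total error at most $\zeta/(4M)$. For a suitable inverse-polynomial precision, they still span, because the nonzero eigenvalues of their Gram matrix, a weighted Laplacian, are at least $1/\mathrm{poly}(M)$. The vertices are then rational and computable in polynomial time. Rounding changes $\tau$ by at most $\zeta/(4M)$ and leaves the nuclear norm of the remainder at most $1/2$.

*Step 3: The gap.* By Weyl's inequality, the eigenvalues of $T^\star$ satisfy $\sum_{a\ge2}t_a\le1/2$. Since $f^\star=\prod_a(1-t_a)$ and $t_1\le\tau$, Lemma 1 gives

$$(1-\tau)/2\le f^\star\le1-\tau.$$

By (28), $f^\star\le2\zeta/M$ in the satisfiable case, and $f^\star\ge c_1/(64M)$ otherwise. These bounds differ by more than a factor $K^2$, and $\mathrm{vol}(v_1,\dots,v_N)$ is computable exactly. A $K$-approximation of $\varphi$ thus decides satisfiability. In both cases, $1-\tau\ge\gamma:=\zeta/(4M)\ge c_K/N$, which proves the first claim.

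Finally, $1/\gamma=n(\log n)^{O(1)}$. An algorithm with the stated running time would decide 3-SAT with $n$ clauses in time $2^{o(n)}$. By the sparsification lemma [14], this contradicts ETH. ∎
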